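\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assm}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathcal{Z}}

\title{Optimal Regret Rates for Learning-Based MPC\\ with Partially-Unknown Cost Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning-based model predictive control (MPC) is naturally measured against an oracle that runs the same finite-horizon MPC with the true parameters. Dogan, Shen, and Aswani bounded this regret by $O(\sqrt{T}(\log T)^3)$ for constrained nonlinear systems. The obstacle to faster rates is that the oracle is not optimal, so imitating it with estimated parameters can lose reward in proportion to the estimation error. We give a safe policy for smooth models whose regret, on every sample path and for every estimator, is at most a constant times $\log T$ plus the number of exploration steps plus the sum of \emph{squared} estimation errors. The regret is then $O(\log T)$ when routine operation identifies the parameters, and $O(\sqrt T)$ when only exploration does. Both rates are minimax optimal, and $\epsilon$-greedy MPC can have regret of order $\sqrt T$ and $T^{2/3}$ in the two cases. The results allow nonconcave rewards, time-varying models, bounded disturbances, and any exponentially stable oracle with a Lipschitz control law.
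\end{abstract}

\section{Introduction}
Learning-based MPC (LBMPC) enforces constraints with a nominal model while it optimizes performance with a learned one \cite{aswani}. Dogan, Shen, and Aswani \cite{dogan} introduced the $N$-step dynamic regret for LBMPC with unknown reward and system parameters. Their main result \cite[Theorem 4]{dogan} is a high-probability bound of $O(\sqrt T(\log T)^3)$ for an $\epsilon$-greedy policy. It assumes that the parameters are observable along the trajectory, and that each oracle step shrinks the distance to an equilibrium by a factor $\alpha\le 2/3$.

This paper determines the optimal dependence of this regret on $T$. We make two main contributions. First, we construct a safe policy that accepts arbitrary estimates $\widehat\theta_t$ of the true parameter $\theta_0$ and satisfies
\[
\textstyle R_{N,T}=O\big(\log T+\#\{\text{exploration steps}\}+\sum_{t=0}^T\|\widehat\theta_t-\theta_0\|^2\big)
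\]
on every sample path (Theorem \ref{thm:main}). Second, we derive the expected regret rates below (Theorem \ref{thm:rates}) and prove the matching lower bounds (Theorems \ref{thm:lower} and \ref{thm:greedy}).
\begin{center}
\begin{tabular}{lcccc}
\toprule
& \multicolumn{2}{c}{Upper bounds} & \multicolumn{2}{c}{Lower bounds}\\
Parameters are identified by & \cite{dogan} & This paper & Any policy & $\epsilon$-greedy\\
\midrule
every safe trajectory & $\sqrt T(\log T)^3$ & $\log T$ & $\log T$ & $\sqrt T$\\
exploration, and operation near the oracle & -- & $\log T$ & $\log T$ & $\sqrt T$\\
exploration only & -- & $\sqrt T$ & $\sqrt T$ & $T^{2/3}$\\
\bottomrule
\end{tabular}
\end{center}
We also relax the stability condition of \cite{dogan} to exponential stability with any rate and any overshoot. Our main additional hypothesis is that the dynamics and mean reward have Lipschitz gradients. This holds for the polynomial models considered in \cite{dogan}, and we show that logarithmic regret is impossible in general without it. The gain is statistical rather than computational: with $p$ unknown parameters, our policy solves $O(T^p)$ MPC problems per step.

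\subsection{Regret of Adaptive MPC}
Regret analyses of adaptive MPC typically bound the distance between the learner's and the benchmark's inputs and then use Lipschitz continuity of the cost. Known rates include $T^{1/2+\varepsilon}$ against an oracle tube MPC for linear systems \cite{tranos}, $T^{2/3}$ for linear systems with time-varying costs \cite{muthirayan}, and $T^{3/4}$ for a class of nonlinear systems \cite{zhou}. The last two use different benchmarks from ours. In the perturbation bounds of \cite{lin}, prediction errors also enter at first order. Theorem \ref{thm:greedy} shows that, for the policy of \cite{dogan}, the first-order loss is real.

\subsection{Quadratic Sensitivity and Fast Rates}
Two sources of second-order error bounds are well known. One is optimality of the benchmark, which makes the first-order term vanish. It underlies results for linear-quadratic control \cite{mania,vignola} and for episodic nonlinear control \cite{wang}. The other is strong convexity of the cost, which is used for linear systems in \cite{ssh,simchowitz}. Neither is available here. The oracle is suboptimal, its control law has kinks where constraints become active, and the reward need not be concave.

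We instead average many MPC controllers, as in multiple-model adaptive control \cite{athans}, using exponential weights \cite{cbl}. The weights trade predicted reward against statistical fit, in the spirit of \cite{zhang}. The closest method is the counterfactual tracking of Xu \cite{xu}, which follows a weighted average of simulated trajectories. It obtains fast rates for known linear systems with fully revealed, strongly convex costs. In our problem the trajectories cannot be simulated exactly, their average does not obey the dynamics, and constraints may prevent the system from tracking it. We therefore move the simulated states to agree with the real one, and compensate each controller for being moved. The curvature that our bound needs comes from a penalty in parameter space.

\subsection{Outline}
Sect.~\ref{sec:prelim} gives notation and a polyhedral lemma. Sect.~\ref{sec:problem} describes the model, and Sect.~\ref{sec:regret} the benchmark. Sect.~\ref{sec:est} treats estimation. Sect.~\ref{sec:approach} presents the policy with its safety, stability, and regret analysis. Lower bounds are proved in Sect.~\ref{sec:lower}.

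\section{Preliminaries}\label{sec:prelim}
Vector norms are Euclidean and matrix norms are operator norms. The Minkowski sum and Pontryagin difference are $\oplus$ and $\ominus$, and $\mathrm{Proj}_\Omega$ is projection onto a closed convex set $\Omega$. We write $\|Y\|_{\psi_2}=\inf\{s>0:\E e^{Y^2/s^2}\le2\}$. Ties in optimization problems are broken by fixed measurable rules.

The letter $C$ denotes a positive constant that may change from line to line. It depends only on the dimensions, sets, and matrices of the model and on the constants in the assumptions. In particular, it does not depend on $T$, on the estimates, or on the tuning parameter $\tau$ introduced later.

Given a matrix $\Gamma$, write $\gamma\sqsubseteq v$ if each coordinate of $\Gamma\gamma$ lies between $0$ and the corresponding coordinate of $\Gamma v$. In that case $v-\gamma\sqsubseteq v$ too. If $a$ and $a+v$ lie in a polyhedron $\{y:\Gamma y\le q\}$, then so does $a+\gamma$. The next lemma builds on the sign-compatible decomposition of \cite{cook}. It is important that its constant does not depend on the number of vectors.

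\begin{lem}\label{lem:poly}
For matrices $\Gamma,\Pi$ with the same number of columns, there is $H<\infty$ with the following property. For any finitely many vectors $v^j$ and weights $\omega^j\ge0$, there are $\gamma^j\sqsubseteq v^j$ such that
\[
\textstyle\sum_j\omega^j\Pi\gamma^j=\sum_j\omega^j\Pi v^j=:\bar v,\qquad \sum_j\omega^j\|\gamma^j\|\le H\|\bar v\|.
\]
\end{lem}
\begin{proof}
For each choice of signs $s_i=\pm1$, the cone $\{v:s_i(\Gamma v)_i\ge0\ \forall i\}$ is generated by finitely many unit vectors. Let $\mathcal E$ collect the generators of all these cones. Write $v^j=\sum_{e\in\mathcal E}\lambda^j_ee$ with $\lambda^j_e\ge0$, using only generators of one cone that contains $v^j$. Set $\bar\lambda_e=\sum_j\omega^j\lambda^j_e$.

Among all $\nu$ with $0\le\nu\le\bar\lambda$ and $\sum_e\nu_e\Pi e=\bar v$, choose one that minimizes $\sum_e\nu_e$. The convex hull of $\{\Pi e:\nu_e>0\}$ does not contain $0$, since otherwise we could subtract a small multiple of the convex coefficients from $\nu$. Only finitely many subsets of $\Pi\mathcal E$ have a convex hull that misses $0$, so all such hulls are at distance at least some $1/H>0$ from $0$. Hence $\sum_e\nu_e\le H\|\bar v\|$. The vectors $\gamma^j=\sum_e(\nu_e/\bar\lambda_e)\lambda_e^je$, with $0/0=0$, have the stated properties.
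\end{proof}

\section{Problem Formulation}\label{sec:problem}
States $x_t$ and inputs $u_t$ must lie in compact polytopes $\mathcal X$ and $\mathcal U$. With $z_t=(x_t,u_t)$, the system is
\[
x_{t+1}=f_t(z_t,\theta_0)+d_t,\qquad f_t(x,u,\theta)=Ax+Bu+g_t(x,u,\theta).
\]
The unknown parameter $\theta_0$ lies in a known compact set $\Theta\subset\mathbb R^p$. The disturbances $d_t$ form an unknown fixed sequence in a known compact set $\mathcal D$. We assume $g_t(z,\theta_0)+d_t\in\mathcal W$ on $\mathcal X\times\mathcal U$, where $\mathcal W$ is a known polytope containing $0$.

Given the past and $z_t$, the reward $r_t$ has density $\mathsf p_t(\cdot|z_t,\theta_0)$ and mean $h_t(z_t,\theta_0)$. The controller knows $A,B,\mathsf p_t$, the continuous functions $g_t,h_t$, and the horizon $T\ge2$. It observes states and rewards. The model of \cite{dogan} is the time-invariant case with $\mathcal D=\{0\}$. Time dependence accommodates signals such as prices and weather, and our policy uses them only $N$ steps ahead.

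\subsection{Learning-Based MPC Formulation}
Let $\Omega\subseteq\mathcal X$ be a polytope such that $K\Omega\subseteq\mathcal U$ and $(A+BK)\Omega\oplus\mathcal W\subseteq\Omega$ for some matrix $K$, and let $x_0\in\Omega$. For a state $x$ and an input sequence $U=(u_0,\dots,u_N)$, the LBMPC problem of \cite{dogan} is
\begin{equation}\label{eq:mpc}
\begin{aligned}
\max_U\ &\textstyle J_N(x,U,\theta,t)=\sum_{k=0}^Nh_{t+k}(\tilde x_k,u_k,\theta)\\
\text{s.t. }&\tilde x_{k+1}=f_{t+k}(\tilde x_k,u_k,\theta),\quad \bar x_{k+1}=A\bar x_k+Bu_k\in\mathcal X\quad(0\le k<N),\\
&\tilde x_0=\bar x_0=x,\quad U\in\mathcal U^{N+1},\quad Ax+Bu_0\in\Omega\ominus\mathcal W.
\end{aligned}
\end{equation}
Let $\Lambda_t(x,\theta)$ be the first input of a maximizer.

\subsection{Safe Inputs}
We call the elements of the convex set
\[
\Z=\{(x,u)\in\Omega\times\mathcal U:Ax+Bu\in\Omega\ominus\mathcal W\}
\]
\emph{safe}. As in \cite[Theorem 1]{dogan}, the inputs $u_k=K\bar x_k$ are feasible in (\ref{eq:mpc}) for every $x\in\Omega$, so $(x,\Lambda_t(x,\theta))\in\Z$ for every $\theta$. Moreover, $z\in\Z$ implies $f_t(z,\theta_0)+d_t\in(\Omega\ominus\mathcal W)\oplus\mathcal W\subseteq\Omega$. A policy that keeps $z_t\in\Z$ therefore satisfies all constraints and remains feasible.

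\subsection{Technical Assumptions}
The following conditions hold for all $t$, all $z,z'\in\Z$, and all $\theta,\theta'\in\Theta$.
\begin{assm}\label{a:lik}
The densities are positive on a common support and continuous in $\theta$. When $r\sim\mathsf p_t(\cdot|z,\theta_0)$, we have $\|\log\mathsf p_t(r|z,\theta)-\log\mathsf p_t(r|z,\theta')\|_{\psi_2}\le\sigma\|\theta-\theta'\|$.
\end{assm}
This takes the place of the likelihood conditions in \cite{dogan} and is used only for estimation. It holds for Gaussian rewards with known variance and a mean that is uniformly Lipschitz in $\theta$.
\begin{assm}\label{a:lip}
The functions $f_t(\cdot,\theta)$ and $h_t(\cdot,\theta)$ are $L$-Lipschitz on $\Z$.
\end{assm}
\begin{assm}\label{a:smooth}
Each $\phi\in\{f_t,h_t\}$ is differentiable in $z$, and $\|\nabla_z\phi(z,\theta)-\nabla_z\phi(z',\theta')\|\le L(\|z-z'\|+\|\theta-\theta'\|)$.
\end{assm}
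Both hold for time-invariant polynomial models. Integrating along segments in $\Z$ gives two consequences of Assumption \ref{a:smooth}. For any convex combination $\bar z=\sum_j\omega^jz^j$ of points of $\Z$,
\begin{align}
\|\phi(z',\theta)-\phi(z,\theta)-\phi(z',\theta_0)+\phi(z,\theta_0)\|&\le L\|z'-z\|\,\|\theta-\theta_0\|,\label{eq:mixed}\\
\textstyle\|\sum_j\omega^j\phi(z^j,\theta_0)-\phi(\bar z,\theta_0)\|&\textstyle\le\frac L2\sum_j\omega^j\|z^j-\bar z\|^2.\label{eq:jensen}
\end{align}
\begin{assm}\label{a:law}
For $x,x'\in\Omega$, we have $\|\Lambda_t(x,\theta)-\Lambda_t(x',\theta_0)\|\le L(\|x-x'\|+\|\theta-\theta_0\|)$.
\end{assm}
In \cite{dogan}, Lipschitz dependence on $\theta$ is obtained from second-order growth through \cite[Proposition 4.32]{bonnans}. We now show that second-order growth also gives the dependence on $x$. The gradient condition below is automatic for time-invariant polynomial models.
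\begin{prop}
Suppose $\nabla_UJ_N$ is Lipschitz on $\Omega\times\mathcal U^{N+1}\times\Theta$, uniformly in $t$. Suppose there is $c_u>0$ such that, for all $t$ and $x'\in\Omega$, the maximizer $U'$ at $(x',\theta_0)$ satisfies $J_N(x',U',\theta_0,t)-J_N(x',U,\theta_0,t)\ge c_u\|U-U'\|^2$ for all feasible $U$. Then Assumption \ref{a:law} holds for some $L$.
\end{prop}
\begin{proof}
The feasible pairs $(x,U)$ form a polyhedron that does not depend on $t$ or $\theta$. Let $U$ be a maximizer at $(x,\theta)$. Apply Lemma \ref{lem:poly} to the single vector $(x-x',U-U')$, with $\Gamma$ the constraint matrix and $\Pi$ the projection onto the state. This gives $U-U'=U_1+U_2$, where $\|U_1\|\le H\|x-x'\|$, the sequence $U'+U_1$ is feasible at $x$, and $U'+U_2$ is feasible at $x'$. Optimality of $U$ and growth at $U'$ yield
\begin{align*}
c_u\|U_2\|^2&\le\textstyle\int_0^1[\nabla_UJ_N(x,U'+U_1+sU_2,\theta,t)-\nabla_UJ_N(x',U'+sU_2,\theta_0,t)]^\top U_2\,ds\\
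&\le C(\|x-x'\|+\|\theta-\theta_0\|)\|U_2\|.
\end{align*}
The bounds on $U_1$ and $U_2$ prove the claim.
\end{proof}

\section{The $N$-Step Dynamic Regret}\label{sec:regret}
The oracle applies $\Lambda_t(\cdot,\theta_0)$, so its closed loop is $F_t(x)=f_t(x,\Lambda_t(x,\theta_0),\theta_0)+d_t$. Let $z_t^O$ be its state-input trajectory from $x_0$, and let $z_t$ be that of the learning policy. The \emph{$N$-step dynamic regret} \cite{dogan} is the random variable
\[
\textstyle R_{N,T}=\sum_{t=0}^T\big[h_t(z_t^O,\theta_0)-h_t(z_t,\theta_0)\big].
\]
Write $F_{t,k}=F_{t+k-1}\circ\dots\circ F_t$, with $F_{t,0}$ the identity.
\begin{assm}\label{a:stab}
There are $\kappa\ge1$, $\alpha\in[0,1)$, and a trajectory $x^\star_{t+1}=F_t(x^\star_t)$ in $\Omega$ such that $\|F_{t,k}(x)-x^\star_{t+k}\|\le\kappa\alpha^k\|x-x_t^\star\|$ for all $x\in\Omega$ and $t,k\ge0$.
\end{assm}
Assumption 7 of \cite{dogan} is the case of constant $x^\star_t$ with $\kappa=1$ and $\alpha\le2/3$. We assume nothing about the stability of controllers with $\theta\ne\theta_0$, and the learner does not know $x_t^\star$. Let $z_t^\star=(x_t^\star,\Lambda_t(x_t^\star,\theta_0))$. The next lemma is a standard converse Lyapunov construction.

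\begin{lem}\label{lem:lyap}
Under Assumptions \ref{a:lip}, \ref{a:law}, and \ref{a:stab}, there are $C$-Lipschitz functions $V_t$ on $\Omega$ with $V_t(x_t^\star)=0$ and $V_t(y)\ge\|y-x_t^\star\|$. With $\rho=(1+\alpha)/2$, every $z=(y,\Lambda_t(y,\theta))$ satisfies
\begin{align}
\|z-z_t^\star\|&\le C(V_t(y)+\|\theta-\theta_0\|),\label{eq:close}\\
V_{t+1}(f_t(z,\theta_0)+d_t)&\le\rho V_t(y)+C\|\theta-\theta_0\|.\label{eq:decay}
\end{align}
\end{lem}
\begin{proof}
Choose $m\ge1$ with $\kappa\alpha^m\le\rho^m$ and let $V_t(y)=\max_{0\le k<m}\rho^{-k}\|F_{t,k}(y)-x^\star_{t+k}\|$. The maps $F_t$ are uniformly Lipschitz, and hence so are the $V_t$. A term with $k=m$ would not exceed the term with $k=0$, so $V_{t+1}(F_t(y))\le\rho V_t(y)$. Assumptions \ref{a:lip} and \ref{a:law} now give both inequalities.
\end{proof}
Taking $\theta=\theta_0$ shows that $\sum_t\|z^O_t-z_t^\star\|\le C$. Therefore
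\begin{equation}\label{eq:ref}
\textstyle\big|R_{N,T}-\sum_{t=0}^T[h_t(z_t^\star,\theta_0)-h_t(z_t,\theta_0)]\big|\le C.
\end{equation}

\section{Parameter Estimation}\label{sec:est}
Let $k_i(z,\theta)$ be the Kullback--Leibler (KL) divergence $D_{KL}(\mathsf p_i(\cdot|z,\theta_0)\,\|\,\mathsf p_i(\cdot|z,\theta))$. The parameters consistent with the observed transitions form the set $\Theta_t=\{\theta\in\Theta:x_{i+1}-f_i(z_i,\theta)\in\mathcal D\ \forall i<t\}$, which contains $\theta_0$. A trajectory is \emph{informative at time $t$} if
\begin{equation}\label{eq:obs}
\textstyle\sum_{i<t}k_i(z_i,\theta)\ge\mu t\|\theta-\theta_0\|^2\quad\text{for all }\theta\in\Theta_t.
\end{equation}
\begin{defn}
For positive constants $\mu,t_0,\ell,\varrho$, we consider three observability conditions.
\begin{itemize}
\item[(O1)] Every safe trajectory is informative at all times $t\ge t_0$.
\item[(O2)] A known, possibly randomized, exploration rule produces a block of $\ell$ safe steps. From any time $s$ and any state in $\Omega$, it satisfies $\E\sum_{i=s}^{s+\ell-1}k_i(z_i,\theta)\ge\mu\|\theta-\theta_0\|^2$ for all $\theta\in\Theta$.
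\item[(O3)] Condition (O2) holds, and a safe trajectory is informative at each time $t\ge t_0$ for which $\sum_{i<t}\|z_i-z^\star_i\|^2\le\varrho t$.
\end{itemize}
\end{defn}
When $\mathcal D=\{0\}$, the left side of (\ref{eq:obs}) is the trajectory KL divergence of \cite{dogan}. Assumption 5 there bounds $\|\theta-\theta_0\|$ by a multiple of this divergence, and the regret proof applies it to the time-averaged divergence. Read in that way, it implies (O1), because $\|\theta-\theta_0\|^2\le\mathrm{diam}(\Theta)\|\theta-\theta_0\|$. The quadratic form is the one that regular parametric families can satisfy.

Condition (O2) asks nothing of routine operation. For Gaussian rewards with fixed variance, (\ref{eq:mixed}) gives $k_i(z,\theta)\ge\frac12k_i(z_i^\star,\theta)-C\|z-z_i^\star\|^2\|\theta-\theta_0\|^2$. The second part of (O3) then holds, with a smaller $\mu$, once the single trajectory $z^\star$ satisfies the inequality in (\ref{eq:obs}) for all $\theta\in\Theta$ and $t\ge t_0$.

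We use two maximum likelihood estimators (MLEs). The \emph{full MLE} maximizes the likelihood of all past rewards over $\Theta_t$. The \emph{block MLE} maximizes the likelihood of the rewards in completed exploration blocks over $\Theta$. Throughout, $\Delta_t=\|\widehat\theta_t-\theta_0\|$.

To treat both at once, let $Y_i(\theta)$ be the log-likelihood ratio of $\theta$ to $\theta_0$ on the $i$th step or the $i$th block. Let $\mathcal G_i$ be the history just before that step's reward is drawn, or just before that block begins. Define
\[
\textstyle X_n(\theta)=\sum_{i=1}^n\big(Y_i(\theta)-\E[Y_i(\theta)|\mathcal G_i]\big),\qquad
\Xi_n=\sup\{\|\theta-\theta_0\|^2:\theta\in\Theta,\ X_n(\theta)\ge\mu n\|\theta-\theta_0\|^2\}.
\]
An MLE over a set containing $\theta_0$ has $\sum_iY_i(\widehat\theta_t)\ge0$. Hence the full MLE satisfies $\Delta_t^2\le\Xi_t$ whenever (\ref{eq:obs}) holds. Under (O2), the block MLE from $n$ blocks satisfies $\Delta_t^2\le\Xi_n$. The usual chaining and peeling argument bounds $\Xi_n$.

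\begin{lem}\label{lem:mle}
Under Assumption \ref{a:lik}, $\E\exp(n\Xi_n/C)\le2$ for all $n\ge1$. For any fixed finite list of positive integers $n_i$, the sum $\sum_i\Xi_{n_i}$ has mean at most $C\sum_i1/n_i$, and it is at most $C\log(2/\delta)\sum_i1/n_i$ with probability at least $1-\delta$.
\end{lem}
\begin{proof}
Given $\mathcal G_i$, the increment $Y_i(\theta)-Y_i(\theta')$ has $\psi_2$-norm at most $C\|\theta-\theta'\|$. Centering and iterating the conditional moment generating functions gives $\|X_n(\theta)-X_n(\theta')\|_{\psi_2}\le C\sqrt n\|\theta-\theta'\|$. Also, $X_n$ is continuous and $X_n(\theta_0)=0$.

Dudley's tail bound \cite[Theorem 8.1.6]{vershynin} states that, with probability at least $1-2e^{-v^2}$, the oscillation of such a process on a set $S$ is at most $C\sqrt n\,[\int_0^\infty\sqrt{\log\mathcal N(S,\varepsilon)}\,d\varepsilon+v\,\mathrm{diam}(S)]$, where $\mathcal N$ is the covering number. For $S=\{\theta\in\Theta:\|\theta-\theta_0\|\le2b\}$, this is at most $C\sqrt n\,b(1+v)$. Thus for $nb^2\ge C$, the probability that $X_n(\theta)>\mu nb^2$ somewhere on $S$ is at most $2e^{-nb^2/C}$. Summing over $b=2^i\sqrt{s/n}$, $i\ge0$, gives $P(n\Xi_n>s)\le Ce^{-s/C}$, which proves the first claim.

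Jensen's inequality with weights proportional to $1/n_i$ then gives $\E\exp\big(\sum_i\Xi_{n_i}/(C\sum_i1/n_i)\big)\le2$. The other two claims follow.
\end{proof}

\section{Proposed Approach}\label{sec:approach}
Let $\{\theta^j\}_{j\in\mathcal J}\subseteq\Theta$ be a $1/T$-net of $\Theta$ with $|\mathcal J|\le(1+2T\,\mathrm{diam}(\Theta))^p$. Our \emph{ensemble LBMPC} has one member for each $j$. Member $j$ has a weight $\omega_t^j$ and a virtual state $y_t^j\in\Omega$, at which it solves (\ref{eq:mpc}) with parameter $\theta^j$. We write $\av{q^j}_t=\sum_j\omega_t^jq^j$ for weighted averages.

The policy maintains $\av{y_t^j}_t=x_t$ and applies the average of the members' inputs. The real state-input pair is then the average of the virtual ones. This makes it safe, and by (\ref{eq:jensen}) it makes the real reward equal to the average virtual reward up to second order.

After each step, every member predicts its next state $a_t^j$. The predictions need not average to the observed $x_{t+1}$, so we correct them by solving the convex program
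\begin{equation}\label{eq:repair}
\begin{aligned}
\min_{\{b^j\}}\ &\av{\|b^j-a_t^j\|}_{t+1}\\
\text{s.t. }&\av{b^j}_{t+1}=x_{t+1},\quad b^j\in\Omega,\quad b^j\text{ lies coordinatewise between }a_t^j\text{ and }x_{t+1}.
\end{aligned}
\end{equation}
Members whose predictions are far from $x_{t+1}$ are then reset, in a way that preserves the average. If the whole ensemble has spread too far, all members restart at $x_{t+1}$.

These corrections could harm the member closest to $\theta_0$. We therefore record the distance $e_t^j$ by which each member was moved and refund it in the score
\begin{equation}\label{eq:score}
s_t^j=\big[h_t(z_t^j,\theta^j)-h_t(z_t,\theta^j)\big]+\tau^{-1}e_t^j-\tau^{-7}\|\theta^j-\widehat\theta_t\|^2.
\end{equation}
Here $z_t^j$ is the member's state-input pair and $\tau\in(0,1)$ is a tuning parameter. The first term is the member's advantage over the real system according to its own model. The last term penalizes disagreement with the estimate. Algorithm \ref{alg} allows the estimates and exploration times to be chosen in any way.

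\begin{algorithm}[t]
\caption{Ensemble LBMPC}\label{alg}
\begin{algorithmic}[1]
\State Set: $\omega_0^j=1/|\mathcal J|$, $y_0^j=x_0$, and $e_0^j=0$ for all $j$
\For{$t=0,\dots,T$}
\State Receive: an estimate $\widehat\theta_t\in\Theta$
\State Compute: $z_t^j=(y_t^j,\Lambda_t(y_t^j,\theta^j))$
\State Apply: any safe input if $t$ is an exploration step, and $u_t=\av{\Lambda_t(y_t^j,\theta^j)}_t$ otherwise
\State Observe: $r_t$ and $x_{t+1}$
\State Set: $\omega^j_{t+1}=\omega_t^j\exp(\tau^8s_t^j)/\sum_i\omega_t^i\exp(\tau^8s_t^i)$, with $s_t^j$ from (\ref{eq:score})
\State Set: $a_t^j=\mathrm{Proj}_\Omega\big(x_{t+1}+f_t(z_t^j,\theta^j)-f_t(z_t,\theta^j)\big)$ and $S_t=\av{\|a_t^j-x_{t+1}\|^2}_{t+1}$
\If{$t$ is an exploration step or $S_t>\tau^3$}
\State Set: $y^j_{t+1}=x_{t+1}$ for all $j$
\Else
\State Compute: $\{b^j\}$ from (\ref{eq:repair}) and $\mathcal R=\{j:\|a_t^j-x_{t+1}\|>\tau\}$
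\State Set: $y_{t+1}^j=x_{t+1}$ for $j\in\mathcal R$, and $y_{t+1}^j=b^j+\sum_{i\in\mathcal R}\omega^i_{t+1}(b^i-b^j)$ for $j\notin\mathcal R$
\EndIf
\State Set: $e^j_{t+1}=\|y^j_{t+1}-a_t^j\|$
\EndFor
\end{algorithmic}
\end{algorithm}

A step without exploration is \emph{regular} if $S_t\le\tau^3$, and is a \emph{forced restart} otherwise. Let $\Sigma_t=\av{\|y_t^j-x_t\|^2}_t$.

\begin{theorem}\label{thm:safe}
Algorithm \ref{alg} is well defined. For all $t$, we have $y_t^j\in\Omega$, $\av{y_t^j}_t=x_t$, $z_t\in\Z$, and $\Sigma_{t+1}\le S_t$. At a regular step, the value of (\ref{eq:repair}) is at most $H\|\av{a_t^j}_{t+1}-x_{t+1}\|$, where $H$ depends only on $\Omega$.
\end{theorem}
\begin{proof}
Suppose the first two properties hold at time $t$, as they do at time $0$. Without exploration, $z_t=\av{z_t^j}_t\in\Z$ by convexity. With exploration, $z_t\in\Z$ by definition. Hence $x_{t+1}\in\Omega$, and only regular steps remain to be checked.

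Apply Lemma \ref{lem:poly} with $v^j=x_{t+1}-a_t^j$, weights $\omega_{t+1}^j$, $\Pi=I$, and $\Gamma$ the constraint matrix of $\Omega$ stacked on the identity. The points $a_t^j+\gamma^j$ are feasible in (\ref{eq:repair}) and give the bound on its value.

Let $w=\sum_{i\in\mathcal R}\omega^i_{t+1}$. For $j\notin\mathcal R$, the point $y^j_{t+1}=(1-w)b^j+\sum_{i\in\mathcal R}\omega_{t+1}^ib^i$ is a convex combination of points of $\Omega$. Summing over $j\notin\mathcal R$ gives $\av{y^j_{t+1}-x_{t+1}}_{t+1}=(1-w)\av{b^j-x_{t+1}}_{t+1}=0$. The same summation after Jensen's inequality gives $\Sigma_{t+1}\le(1-w)\av{\|b^j-x_{t+1}\|^2}_{t+1}\le S_t$.
\end{proof}

\subsection{Stability of the Ensemble}
Assumptions \ref{a:lip}--\ref{a:stab} are in force for the rest of Sect.~\ref{sec:approach}. We take $\tau\le\tau_0$, where $\tau_0>0$ is a sufficiently small constant with the same dependence as $C$. Let $E_t$ be the number of exploration steps up to and including time $t$. Define
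\begin{align*}
D_t&=\av{e_t^j}_t, & \Phi_t&=\av{V_t(y_t^j)^2}_t+\tau^2D_t,\\
P_t&=\av{\|\theta^j-\widehat\theta_t\|^2}_t, & I_t&=P_t+\Delta_t^2, & G_t&=\Phi_t+I_t.
\end{align*}
Thus $\Phi_t$ measures state error and $I_t$ measures parameter error. Both are bounded by $C$, and $\av{\|\theta^j-\theta_0\|^2}_t\le2I_t$. Our aim is to bound $\sum_t\Phi_t$ in terms of $\sum_tI_t$.

The true successor of member $j$ is $c_t^j=f_t(z_t^j,\theta_0)+d_t=x_{t+1}+f_t(z_t^j,\theta_0)-f_t(z_t,\theta_0)$. Both $c_t^j$ and $x_{t+1}$ lie in $\Omega$, and projection is nonexpansive. So (\ref{eq:mixed}) and Assumption \ref{a:lip} give
\begin{equation}\label{eq:pred}
\|a_t^j-c_t^j\|\le L\|z_t^j-z_t\|\,\|\theta^j-\theta_0\|,\qquad\|a_t^j-x_{t+1}\|\le L\|z_t^j-z_t\|.
\end{equation}
Combining the first bound with (\ref{eq:decay}) shows that, at every step,
\begin{equation}\label{eq:member}
V_{t+1}(y_{t+1}^j)\le\rho V_t(y_t^j)+C\|\theta^j-\theta_0\|+Ce_{t+1}^j.
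\end{equation}
Without exploration we have $z_t=\av{z_t^j}_t$, and (\ref{eq:close}) gives
\begin{equation}\label{eq:var}
\av{\|z_t^j-z_t\|^2}_t+\|z_t-z_t^\star\|^2=\av{\|z_t^j-z_t^\star\|^2}_t\le CG_t.
\end{equation}

\begin{lem}\label{lem:step}
Let $\bar\rho=(1+\rho)/2$, and suppose step $t$ is not an exploration step. Then:
\begin{itemize}
\item[a)] $S_t\le C(\Sigma_t+I_t)$;
\item[b)] $\Phi_{t+1}\le C_1(\Phi_t+I_t)$ at a forced restart, where $C_1$ does not depend on $\tau$;
\item[c)] $\Phi_{t+1}\le\bar\rho\,\Phi_t+CI_t$ at a regular step.
\end{itemize}
\end{lem}
\begin{proof}
Since $|\tau^8s_t^j|\le C\tau\le1/2$, we have $\omega_{t+1}^j\le(1+C\tau)\omega_t^j$. By (\ref{eq:pred}) and (\ref{eq:var}),
\begin{equation}\label{eq:S}
S_t\le C\av{\|z_t^j-z_t\|^2}_t\le CG_t,\qquad V_{t+1}(x_{t+1})^2\le C\|z_t-z_t^\star\|^2\le CG_t.
\end{equation}

a) The mean minimizes the mean squared distance. We may therefore replace $z_t$ by $(x_t,\Lambda_t(x_t,\theta_0))$ in the first bound of (\ref{eq:S}) and apply Assumption \ref{a:law}.

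b) All virtual states become $x_{t+1}$, and $D_{t+1}\le\sqrt{S_t}\le\tau^{-3/2}S_t$. The claim follows from (\ref{eq:S}).

c) We first bound the size of the correction. By (\ref{eq:jensen}), (\ref{eq:pred}), (\ref{eq:var}), and the Cauchy--Schwarz inequality, $\|\av{a_t^j}_t-x_{t+1}\|\le CG_t$. The normalizing factor in line 7 is at least $1/2$, and $|e^v-1|\le2|v|$ for $|v|\le1/2$. Hence
\begin{align*}
\|\av{a_t^j}_{t+1}-x_{t+1}\|&\le2\|\av{a_t^j}_t-x_{t+1}\|+4\tau^8\av{|s_t^j|\,\|a_t^j-x_{t+1}\|}_t\\
&\le CG_t+C\tau^8\av{\|z_t^j-z_t\|^2}_t+C\tau^7D_t+C\tau P_t\le CG_t.
\end{align*}
Theorem \ref{thm:safe} gives $\av{\|b^j-a_t^j\|}_{t+1}\le CG_t$.

Next we bound the displacements. For $i\in\mathcal R$, we have $e^i_{t+1}=\|a_t^i-x_{t+1}\|\le\|a_t^i-x_{t+1}\|^2/\tau$. For $i\in\mathcal R$ and $j\notin\mathcal R$, the last constraint of (\ref{eq:repair}) gives $\|b^i-b^j\|\le\|a_t^i-x_{t+1}\|+\tau\le2\|a_t^i-x_{t+1}\|^2/\tau$. Thus, for $j\notin\mathcal R$,
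\[
e_{t+1}^j\le\|b^j-a_t^j\|+2S_t/\tau,\qquad\|b^j-a_t^j\|\le\tau.
\]
Using $S_t\le\tau^3$ and (\ref{eq:S}), we obtain
\begin{equation}\label{eq:disp}
\begin{aligned}
D_{t+1}&\le\av{\|b^j-a_t^j\|}_{t+1}+3S_t/\tau\le CG_t/\tau,\\
\textstyle\sum_{j\notin\mathcal R}\omega_{t+1}^j(e_{t+1}^j)^2&\le2\tau\av{\|b^j-a_t^j\|}_{t+1}+8\tau S_t\le C\tau G_t.
\end{aligned}
\end{equation}

Finally, we bound $\av{V_{t+1}(y_{t+1}^j)^2}_{t+1}$. The set $\mathcal R$ has weight at most $S_t/\tau^2\le\tau$, so it contributes at most $C\tau G_t$ by (\ref{eq:S}). For $j\notin\mathcal R$, square (\ref{eq:member}) using $(\rho v+v')^2\le\rho v^2+v'^2/(1-\rho)$. By (\ref{eq:disp}), these members contribute at most $(1+C\tau)\rho\Phi_t+CI_t+C\tau G_t$. Adding $\tau^2D_{t+1}\le C\tau G_t$ gives $\Phi_{t+1}\le(\rho+C\tau)\Phi_t+CI_t$, which proves c) for small $\tau_0$.
\end{proof}

A forced restart can increase $\Phi_t$, because $V_t$ need not be convex. However, each one either follows a long period of decay or can be charged to parameter error.

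\begin{lem}\label{lem:sum}
For every $n\le T$,
\[
\textstyle\sum_{t=0}^n\big(\Phi_t+\|z_t-z_t^\star\|^2\big)\le C\big(1+E_n+\tau^{-3}\sum_{t=0}^nI_t\big).
\]
\end{lem}
\begin{proof}
Fix $m\ge1$, independent of $\tau$, with $C_1\bar\rho^m\le(1-\bar\rho)/2$. Call a forced restart \emph{late} if it is immediately preceded by $m$ regular steps, and \emph{early} otherwise.

Consider an early restart at time $t$. Let $s\le t$ be the smallest time such that steps $s,\dots,t-1$ are all regular. Then $t-s<m$ and $\Sigma_s=0$. Iterating $\Sigma_{i+1}\le S_i\le C(\Sigma_i+I_i)$ at most $m$ times gives $\tau^3<S_t\le C\sum_{i=s}^tI_i$. The intervals $[s,t]$ of different early restarts are disjoint. So there are at most $C\tau^{-3}\sum_{t\le n}I_t$ early restarts up to time $n$.

At a late restart, parts b) and c) of Lemma \ref{lem:step} give $\Phi_{t+1}\le\frac{1-\bar\rho}2\Phi_{t-m}+C\sum_{i=t-m}^tI_i$. At a regular step we use part c). At an early restart or an exploration step we use $\Phi_{t+1}\le C$. Summing over $t<n$ yields
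\[
\textstyle\sum_{t=0}^n\Phi_t\le\frac{1+\bar\rho}2\sum_{t=0}^n\Phi_t+C\big(1+E_n+\tau^{-3}\sum_{t=0}^nI_t\big).
\]
Rearranging bounds $\sum_t\Phi_t$. The terms $\|z_t-z_t^\star\|^2$ are bounded by (\ref{eq:var}), or by $C$ at exploration steps.
\end{proof}

\subsection{Regret Analysis}
We now prove the main result. It is a deterministic statement and uses no statistical assumption.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{a:lip}--\ref{a:stab}, there are constants $\tau_0,C>0$ such that the following holds. For every $\tau\in(0,\tau_0]$, every $T\ge2$, and all estimates and exploration steps, Algorithm \ref{alg} satisfies
\[
R_{N,T}+\sum_{t=0}^T\|z_t-z_t^\star\|^2\le C\tau^{-8}\Big(\log T+E_T+\sum_{t=0}^T\|\widehat\theta_t-\theta_0\|^2\Big).
\]
\end{theorem}
\begin{proof}
Sums run over $t=0,\dots,T$. Fix a member $o$ with $\|\theta^o-\theta_0\|\le1/T$. We first bound the regret by this member's total score. Summing (\ref{eq:member}) and using (\ref{eq:close}) gives $\sum_t\|z_t^o-z_t^\star\|\le C(1+\sum_te_t^o)$. By (\ref{eq:ref}), Assumption \ref{a:lip}, and (\ref{eq:mixed}),
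\[
\textstyle R_{N,T}\le C+C\sum_te_t^o+\sum_t[h_t(z_t^o,\theta^o)-h_t(z_t,\theta^o)].
\]
For small $\tau_0$, the refund $\tau^{-1}e_t^o$ covers $Ce_t^o$. Since $\|\theta^o-\widehat\theta_t\|^2\le2\Delta_t^2+2/T^2$, we obtain
\begin{equation}\label{eq:one}
\textstyle R_{N,T}\le\sum_ts_t^o+C\tau^{-7}(1+\sum_t\Delta_t^2).
\end{equation}

Next we compare this score with the average score. The weight update gives
\[
\textstyle0\ge\log\omega^o_{T+1}=-\log|\mathcal J|+\tau^8\sum_ts_t^o-\sum_t\log\av{\exp(\tau^8s_t^j)}_t.
\]
Using $e^v\le1+v+v^2$ for $|v|\le1/2$ and $\log(1+v)\le v$, we get
\begin{equation}\label{eq:two}
\textstyle\sum_ts_t^o\le\tau^{-8}\log|\mathcal J|+\sum_tM_t,\qquad M_t:=\av{s_t^j}_t+\tau^8\av{(s_t^j)^2}_t.
\end{equation}

It remains to bound $M_t$. Let $q_t^j$ be the bracket in (\ref{eq:score}). Without exploration, (\ref{eq:mixed}), (\ref{eq:jensen}), and (\ref{eq:var}) give
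\[
\av{q_t^j}_t\le\tfrac L2\av{\|z_t^j-z_t\|^2}_t+L\av{\|z_t^j-z_t\|\,\|\theta^j-\theta_0\|}_t\le CG_t.
\]
This is where the first-order terms cancel. Assumption \ref{a:lip} and (\ref{eq:var}) also give $\av{(q_t^j)^2}_t\le CG_t$. At an exploration step, both averages are at most $C$. Let $\chi_t$ be the indicator of exploration. Since $e_t^j$ and $\|\theta^j-\widehat\theta_t\|$ are bounded,
\begin{align*}
M_t&\le C(G_t+\chi_t)+(\tau^{-1}+C\tau^6)D_t+(C\tau^{-6}-\tau^{-7})P_t\\
&\le C\chi_t+C\tau^{-3}\Phi_t+C\tau^{-6}I_t-\tau^{-7}P_t.
\end{align*}
Lemma \ref{lem:sum} and $I_t=P_t+\Delta_t^2$ now yield
\[
\textstyle\sum_t(M_t+\|z_t-z_t^\star\|^2)\le C\tau^{-6}(1+E_T+\sum_t\Delta_t^2)+(C\tau^{-6}-\tau^{-7})\sum_tP_t.
\]
The last term is nonpositive for small $\tau_0$. Combining this with (\ref{eq:one}), (\ref{eq:two}), and $\log|\mathcal J|\le C\log T$ completes the proof.
\end{proof}

The second term on the left shows that the policy can stay far from the oracle's trajectory only by earning more than the oracle. We next insert the estimators of Sect.~\ref{sec:est}.

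\begin{theorem}\label{thm:rates}
Let Assumptions \ref{a:lik}--\ref{a:stab} hold, and fix $\tau\in(0,\tau_0]$. The following policies satisfy all constraints. The constant $C_\tau$ does not depend on $T\ge2$ or $\delta\in(0,1)$.
\begin{itemize}
\item[a)] Under (O1), run Algorithm \ref{alg} with the full MLE and no exploration. Then $\E R_{N,T}\le C_\tau\log T$, and $R_{N,T}\le C_\tau\log(2/\delta)\log T$ with probability at least $1-\delta$.
\item[b)] Under (O2), run Algorithm \ref{alg} with the block MLE and with exploration blocks starting at times $\ell k^2$, $k=0,1,\dots$. Then $\E R_{N,T}\le C_\tau\sqrt T$, and $R_{N,T}\le C_\tau\log(2/\delta)\sqrt T$ with probability at least $1-\delta$.
\item[c)] Under (O3), begin with $n_1=\lceil c_1\log T\rceil$ exploration blocks. Let $\Theta'$ be the part of $\Theta$ within distance $b$ of the block MLE. Then run Algorithm \ref{alg} on $\Theta'$ without exploration, using the full MLE over $\Theta'\cap\Theta_t$ (or any point of $\Theta'$ if this set is empty). For suitable constants $b,c_1>0$, the bounds in a) hold, the second with probability at least $1-\delta-1/T$.
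\end{itemize}
\end{theorem}
\begin{proof}
Safety follows from Theorem \ref{thm:safe}.

a) We have $\Delta_t^2\le\Xi_t$ for $t\ge t_0$ and $\Delta_t^2\le C$ before that time. Apply Theorem \ref{thm:main} and Lemma \ref{lem:mle}, with $\sum_{t=1}^T1/t\le C\log T$.

b) We have $E_T\le C\sqrt T$. At time $t\ge\ell$, the number of completed blocks is $n(t)=1+\lfloor\sqrt{t/\ell-1}\rfloor\ge\sqrt{t/(2\ell)}$. Thus $\Delta_t^2\le\Xi_{n(t)}$ and $\sum_{t=\ell}^T1/n(t)\le C\sqrt T$. Apply the same two results.

c) The initial localization follows the two-phase design of \cite{wang}. Let $t_1=\ell n_1$. Since $R_{N,T}\le CT$ always, we may assume $t_1\le T$. Suppose $\theta_0\in\Theta'$. The deterministic analysis above then applies from time $t_1$ with the same constants, because the assumptions are uniform in the starting time and state. Moreover, $I_t\le8b^2$. Lemma \ref{lem:sum} gives
\[
\textstyle\sum_{i<t}\|z_i-z_i^\star\|^2\le C(t_1+\tau^{-3}b^2t).
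\]
Choose $b$ so that $C\tau^{-3}b^2\le\varrho/2$. By (O3), the trajectory is informative at all $t\ge\max\{t_0,2Ct_1/\varrho\}$, and at those times the full MLE satisfies $\Delta_t^2\le\Xi_t$. Earlier times add at most $C_\tau\log T$ to the regret bound. So (\ref{eq:ref}) and Theorem \ref{thm:main} give $R_{N,T}\le C_\tau(\log T+\sum_{t=1}^T\Xi_t)$ on the event $\theta_0\in\Theta'$.

By Lemma \ref{lem:mle} for the block MLE, this event fails with probability at most $2\exp(-n_1b^2/C)$, which is at most $1/T$ for large $c_1$. Failure adds at most $C$ to the expected regret. Lemma \ref{lem:mle} for the full MLE completes the proof.
\end{proof}

\begin{remark}
Choosing $\tau$ requires only bounds on the constants in the assumptions. If none are known, one can let $\tau$ tend to zero arbitrarily slowly with $T$. Parts a) and b) then hold for large $T$ with $C_\tau=C\tau^{-8}$. We have not optimized the powers of $\tau$.
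\end{remark}

Without smoothness, the logarithmic factors can still be removed from the bound for the policy of \cite{dogan}. That $\epsilon$-greedy policy applies a uniformly random safe input with probability $\epsilon_t$. Otherwise it applies $\Lambda_t(x_t,\widehat\theta_t)$ with the full MLE.

\begin{prop}\label{prop:ce}
Under Assumptions \ref{a:lik}, \ref{a:lip}, \ref{a:law}, \ref{a:stab} and (O1), the $\epsilon$-greedy policy with $\epsilon_t=\min\{1,c/t\}$ has $\E R_{N,T}\le C(\sqrt T+c\log T)$.
\end{prop}
\begin{proof}
By (\ref{eq:decay}), $V_{t+1}(x_{t+1})\le\rho V_t(x_t)+C(\Delta_t+\chi_t)$. Summing and using (\ref{eq:close}) and (\ref{eq:ref}) gives $R_{N,T}\le C(1+E_T+\sum_t\Delta_t)$. Lemma \ref{lem:mle} gives $\E\Delta_t\le C/\sqrt t$ for $t\ge t_0$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}
All examples in this section are time-invariant, so they belong to the model of \cite{dogan}. They have $g=0$, $\mathcal W=\mathcal D=\{0\}$, $K=0$, $x_0=0$, $\Theta=[-1,1]$, and Gaussian rewards with variance one.

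We first show that the rates in Theorem \ref{thm:rates} and Proposition \ref{prop:ce} cannot be improved. The arguments are standard; see \cite{broder} for their counterparts in dynamic pricing.

\begin{theorem}\label{thm:lower}
There is a universal $c>0$ such that, for every $N$, there are models in which every safe policy satisfies the following for all $T\ge2$. The listed conditions hold uniformly over $\theta_0\in\Theta$.
\begin{itemize}
\item[a)] $\sup_{\theta_0}\E R_{N,T}\ge c\log T$, under Assumptions \ref{a:lik}--\ref{a:stab}, (O1), and (O3).
\item[b)] $\sup_{\theta_0}\E R_{N,T}\ge c\sqrt T$, under Assumptions \ref{a:lik}--\ref{a:stab} and (O2).
\item[c)] $\sup_{\theta_0}\E R_{N,T}\ge c\sqrt T$, under (O1) and all assumptions except Assumption \ref{a:smooth}.
\end{itemize}
\end{theorem}
\begin{proof}
Take $A=B=0$ and $\mathcal X=\Omega=\mathcal U=[-1,1]$. In each case below, $\Lambda_t(x,\theta)=\theta$. An exploration block is a single uniformly random input.

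a) Let $h=(2+u)\theta-u^2/2$. The observability conditions hold with $\mu=1/2$, and the regret at time $t$ is $(u_t-\theta_0)^2/2$. Give $\theta_0$ the prior density $\cos^2(\pi\theta/2)$, whose Fisher information is $\pi^2$. The history before time $t$ has Fisher information $\E\sum_{i<t}(2+u_i)^2\le9t$. The van Trees inequality \cite{gill} bounds the Bayes mean squared error from below by the reciprocal of the sum of the prior and mean data information. Thus the Bayes regret is at least $\frac12\sum_{t=0}^T(9t+\pi^2)^{-1}\ge\frac1{20}\log T$.

For the other parts, let $P_\theta$ be the law of the interaction and $R(\theta)\ge0$ the expected regret when $\theta_0=\theta$. The Bretagnolle--Huber inequality \cite[Theorem 14.2]{lattimore} gives
\[
P_0(u_t\ge b/2)+P_b(u_t<b/2)\ge\tfrac12\exp(-D_{KL}(P_0\|P_b)).
\]

b) Let $h=u\theta-u^2/2$, so (O2) holds with $\mu=1/6$. Take $b=T^{-1/4}$. The chain rule gives $D_{KL}(P_0\|P_b)=b^2R(0)$. Either $R(0)>\sqrt T$, or this divergence is at most $1$ and $R(0)+R(b)\ge Tb^2/(16e)=\sqrt T/(16e)$.

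c) Let $h=2\theta-|u-\theta|$. Its slope in $\theta$ lies between $1$ and $3$, so (O1) holds with $\mu=1/2$. The regret at time $t$ is $|u_t-\theta_0|$. For $b=1/(3\sqrt T)$, we have $D_{KL}(P_0\|P_b)\le9b^2(T+1)/2\le1$. Hence $R(0)+R(b)\ge Tb/(4e)=\sqrt T/(12e)$.
\end{proof}

We next show that no choice of exploration probabilities allows the $\epsilon$-greedy policy to attain the optimal rates.

\begin{theorem}\label{thm:greedy}
For every $N\ge1$, there are $c_N>0$ and two polynomial models that satisfy Assumptions \ref{a:lik}--\ref{a:stab}. The first satisfies (O1) and (O3), and the second satisfies (O2). At $\theta_0=0$, the $\epsilon$-greedy policy with any deterministic probabilities $\epsilon_t$ and $\epsilon_0=1$ has $\E R_{N,T}\ge c_N\sqrt T-12$ in the first model and $\E R_{N,T}\ge c_NT^{2/3}-12$ in the second.
\end{theorem}
\begin{proof}
Denote the state by $(x,y)\in\mathcal X=\Omega=[0,2]\times[0,1]$ and the input by $(u,v)\in[0,1]^2$. Let $x_{t+1}=x_t/2+u_t$ and $y_{t+1}=v_t$, so every input is safe. Let
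\[
h=-x+(2-2^{1-N})u-u^2/2+4v-8y+\theta\psi,\qquad\psi=a+v(1+x),
\]
with $a=1$ in the first model and $a=0$ in the second.

In (\ref{eq:mpc}), the coefficient of $v_k$ is at most $-1$ for $k<N$ and at least $1$ for $k=N$. So the maximizer has $v_k=0$ for $k<N$ and $v_N=1$. The terms involving $u_0$ then sum to $2^{1-N}\theta u_0-u_0^2/2$. Hence the MPC input is $(2^{1-N}\theta_+,0)$ at every state, where $\theta_+=\max\{\theta,0\}$. This verifies Assumptions \ref{a:law} and \ref{a:stab}. The observability conditions hold with $\mu=1/2$ for $a=1$, and with $\mu=1/6$ for $a=0$.

At $\theta_0=0$, the oracle earns zero. Summing the dynamics gives $\sum_tx_t\ge2\sum_tu_t-4$ and $\sum_ty_t\ge\sum_tv_t-1$. Therefore
\begin{equation}\label{eq:first}
\textstyle R_{N,T}\ge2^{1-N}\sum_{t=0}^Tu_t-12.
\end{equation}

Condition on the exploration times, and let $k\ge1$ be their number. Consider a greedy time $t$. Let $n=t$ if $a=1$, and let $n$ be the number of earlier explorations if $a=0$. On these $n$ steps, $0\le\psi_i\le4$ and $\E\psi_i^2\ge1/3$. On all other steps before $t$, $\psi_i=0$. With $\xi_i$ the reward noise, the MLE is the projection of $\sum_{i<t}\psi_i\xi_i/\sum_{i<t}\psi_i^2$ onto $[-1,1]$. Thus
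\[
\textstyle(\widehat\theta_t)_+\ge\min\{1,Z_+/(16\sqrt n)\},\qquad Z=n^{-1/2}\sum_{i<t}\psi_i\xi_i.
\]
Each $\psi_i$ is determined before $\xi_i$ is drawn. So $\E Z=0$, $\E Z^2\ge1/3$, and $\E e^{\lambda Z}\le e^{8\lambda^2}$ for all $\lambda$, which bounds $\E Z^4$ by a universal constant. H\"older's inequality gives $\E Z_+=\frac12\E|Z|\ge\frac12(\E Z^2)^{3/2}(\E Z^4)^{-1/2}$. The Paley--Zygmund inequality then gives $P(Z\ge c)\ge c$ for a universal $c>0$.

It follows that $\E u_t\ge c'2^{-N}/\sqrt n$ at greedy times, for a universal $c'>0$. At exploration times, $\E u_t=1/2$. Hence
\[
\textstyle\E\sum_tu_t\ge k/2+c'2^{-N}(T+1-k)/\sqrt{\bar n},
\]
where $\bar n=T$ if $a=1$ and $\bar n=k$ if $a=0$. Uniformly in $1\le k\le T+1$, the right side is at least a positive multiple of $\sqrt T$ in the first case and of $T^{2/3}$ in the second. Averaging over the exploration times and using (\ref{eq:first}) proves the result.
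\end{proof}

\section{Conclusion}
For smooth constrained systems, regret against a finite-horizon MPC oracle can be made quadratic in the estimation error, even though the oracle is suboptimal and its control law is nonsmooth. This lowers the $N$-step dynamic regret from $O(\sqrt T(\log T)^3)$ to the optimal $O(\log T)$. It also gives the optimal $O(\sqrt T)$ when only exploration is informative. Whether these rates can be attained with few MPC solves per step, or with noisy state measurements, remains open.

\end{document}
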